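# Stochastic equilibria in planar transport networks: logit loading of a full origin–destination matrix in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of a gradient method for the stochastic equilibrium of the Beckmann or Nesterov–de Palma model requires a logit loading of the network. With $m$ links and $S$ zones, loading one zone at a time costs at least of order $Sm$. We show that in a planar network all zones can be loaded together, deterministically, in $(m+S^2)\,m^{o(1)}\log^{O(1)}\frac1{\varepsilon(1-\varrho)}$ arithmetic operations. Here all walks are admissible routes, $\varepsilon$ is the accuracy, and $\varrho<1$ is a known bound on the spectral radius of the matrix of link weights ($\varrho=0$ for an acyclic network). For a full origin–destination matrix this is almost linear in the size of the input. The link times and the dispersion parameter enter the estimate only through $\varrho$. The method rests on a new inequality for the minors of the Green matrix of a planar directed network, which implies hierarchical low-rank structure with no regularity assumption on the weights.

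**Keywords:** stochastic equilibrium, characteristic function of a graph, planar network, nested dissection, loop-erased walk.

## 1. Introduction

In [1], following [2], the search for a stochastic equilibrium in the Beckmann model and in the stable dynamics model is reduced to a composite minimization problem in the link times. The gradient of its smooth part is given by a logit loading. It is computed there by a smoothed Ford–Bellman method in $O(SHm)$ operations, where $H$ bounds the number of links in a route, and in $O(Sm)$ operations if the vertices can be ordered. In both cases the network is traversed once for every zone. The present paper shows that in a planar network this repetition is unnecessary.

The same repetition occurs in Dial's method [3] and in Markovian assignment over all walks [4, 5]. Fast solvers for M-matrices [6], including the entrywise solver for symmetric diagonally dominant systems [7], also take one right-hand side at a time. Nested dissection [8] shares work between zones, but it handles dense matrices of order $\sqrt m$. For $S\approx\sqrt m$ all these approaches need at least of order $m^{3/2}$ operations, or about $m^{\omega/2}$ with fast matrix multiplication of exponent $\omega$. We obtain $m^{1+o(1)}$.

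Almost linear methods are known in two extreme situations. For deterministic route choice one needs shortest paths, and planarity is exploited through Monge matrices [9, 10] and Voronoi diagrams [11, 12]. These tools select the largest term of a sum, and do not evaluate the sum. For uniformly elliptic problems, the multipole method [13] and hierarchical matrices [14] compress the Green matrix with a small error in norm. This does not suffice for loading, where the weights are arbitrary and one divides by exponentially small entries. We combine the pruning idea of the first group of methods with the compression idea of the second.

Section 2 states the problem and the main theorem. Section 3 proves the inequality that makes compression possible for arbitrary weights, using Fomin's identity [15] and Wilson's algorithm [16]. Section 4 turns it into a fast matrix–vector product with small relative error in every coordinate. Section 5 puts this product into nested dissection, and Section 6 returns to equilibria.

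Throughout, the route set consists of all walks, and their total weight is assumed finite. We do not treat a limit on the number of links in a route, or a separate subnetwork for each origin. As in [1], we count arithmetic operations and do not analyse rounding.

## 2. Problem statement

Let $\langle V,E\rangle$ be a planar directed graph with $m$ links, without loops, repeated links or isolated vertices. A link $e$ goes from $e^-$ to $e^+$. Each pair $(i,j)\in OD$ is joined by a walk and has demand $d_{ij}>0$. Put $D=\sum d_{ij}$. A *zone* is a vertex that occurs in a pair of $OD$, and $S$ is the number of zones.

For link times $t$ and dispersion parameter $\gamma>0$, give link $e$ the weight $a_e=\exp(-t_e/\gamma)$. Let $A$ be the weighted adjacency matrix. For a nonnegative square matrix $M$ write $M^*=\sum_{k\ge0}M^k$. If the spectral radius of $A$ is less than 1, then $Z=A^*$ is finite and $Z_{ij}$ is the total weight of the walks from $i$ to $j$. A traveller chooses a walk with probability proportional to its weight. The characteristic function and the *loading* are

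$$\psi(t/\gamma)=\sum_{(i,j)\in OD}d_{ij}\ln Z_{ij},\qquad f_e(t)=\sum_{(i,j)\in OD}d_{ij}\frac{Z_{ie^-}\,a_e\,Z_{e^+j}}{Z_{ij}}. \tag{1}$$

The gradient of $\gamma\psi(t/\gamma)$ is $-f(t)$. The equilibrium times solve the problem [1, 2]

$$\Phi(t)=\gamma\psi(t/\gamma)+\sum_{e\in E}\sigma_e^*(t_e)\to\min_{t\ge\bar t}, \tag{2}$$

where $\bar t$ is the vector of free-flow times. In the Beckmann model $\sigma_e^*$ is the convex conjugate of the integral of the link cost. In the stable dynamics model $\sigma_e^*(t_e)=\bar f_e(t_e-\bar t_e)$, where $\bar f_e$ is the capacity.

Comparisons, square roots, exponentials and logarithms count as arithmetic operations.

**Theorem 1.** *Let the network be planar, and let a bound $\varrho<1$ on the spectral radius of $A$ be given. For $0<\varepsilon<1/2$, a deterministic algorithm finds $\tilde Z_{ij}$ for $(i,j)\in OD$, and a vector $\tilde f$, such that*

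$$|\tilde Z_{ij}-Z_{ij}|\le\varepsilon Z_{ij},\qquad \|\tilde f-f(t)\|_1\le\varepsilon D.$$

*The number of arithmetic operations is*

$$\bigl(m+S\sqrt m+|OD|\bigr)\,2^{O(\sqrt{\log m})}\,\log^{O(1)}\frac1{\varepsilon(1-\varrho)}. \tag{3}$$

The first factor in (3) is $O(m+S^2)$.

We say that an approximation $\tilde x$ to a nonnegative array $x$ *has error $\eta$* if $|\tilde x-x|\le\eta x$ entrywise.

One elementary bound will be used repeatedly. Splitting a walk at its first visit to $v$ gives $M^*_{xv}M^*_{vy}\le M^*_{vv}M^*_{xy}$. Hence, entrywise,

$$M^*M^*\le(\operatorname{tr}M^*)\,M^*. \tag{4}$$

A diagonal entry of $A^k$ is at most $\varrho^k$, so $\operatorname{tr}Z\le\kappa_0:=|V|/(1-\varrho)$. The number $N$ of vertex visits of a logit route from $i$ to $j$ therefore satisfies

$$\mathbb E N=(Z^2)_{ij}/Z_{ij}\le\kappa_0,\qquad \mathbb E N^2\le2(Z^3)_{ij}/Z_{ij}\le2\kappa_0^2. \tag{5}$$

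## 3. Face matrices of a planar network

A network is *two-way* if every link has an opposite link, possibly of a different weight. Such a pair of links is a *street*.

Take a connected two-way plane network with finite $Z$. Inside one face, attach new vertices $1,\dots,s$, called *exits*, each by a single incoming link of positive weight. Number them in their order around the face. Let $K_{jb}$ be the total weight of the walks from $j$ to exit $b$, where $j$ runs over any list of original vertices. Any matrix obtained from $K$ by positive scaling of rows and columns is a *face matrix*. Its entries are positive, and its submatrices are face matrices. The rows need not lie on a common face.

By the Jordan curve theorem, the following holds.

(P) *If $b_1<b_2<b_3<b_4$, a connected subgraph containing $b_1,b_3$ meets every connected subgraph containing $b_2,b_4$.*

The first lemma is the counterpart of the Monge property of planar distances.

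**Lemma 1.** *For rows $j,y$ of a face matrix put $\delta(b)=\ln(K_{jb}/K_{yb})$. For no number $c$ does $\delta-c$ take strictly alternating signs at four columns $b_1<b_2<b_3<b_4$. Consequently there are two columns, called turning points, such that $\delta$ is monotone on every interval whose interior contains neither of them.*

**Proof.** Scalings only add a constant to $\delta$, so we ignore them. On the network with exits, the function $\varphi(v)=Z_{jv}-e^cZ_{yv}$ satisfies

$$\varphi(v)=[v=j]-e^c[v=y]+\sum_u\varphi(u)A_{uv}.$$

Suppose that a connected component $U$ of $\{\varphi>0\}$ does not contain $j$. Then $\varphi_U\le\varphi_UA_U$, and so $\varphi_U\le\varphi_UA_U^k\to0$, a contradiction. Thus $\{\varphi>0\}$ is connected. In the same way $\{\varphi<0\}$ is connected, and (P) gives the first assertion.

Take as turning points a minimizer and a maximizer of $\delta$. They split the cyclically ordered columns into two arcs. A decrease of $\delta$ along either arc, traversed from the minimizer to the maximizer, would give four alternating signs. ∎

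The next theorem says that many rows cannot be substantially independent on three separate parts of the face at once.

**Theorem 2.** *Let $K$ be an $r\times3r$ face matrix with row sums $h_1,\dots,h_r$. Let $K_1,K_2,K_3$ be its three consecutive square blocks. Then*

$$|\det K_1\,\det K_2\,\det K_3|\le2^{\,8r-r^2/192}\prod_{i=1}^rh_i^3. \tag{6}$$

We use two known facts about a finite absorbing Markov chain. Consider the random spanning forest directed towards the absorbing states, whose probability is proportional to the product of its transition probabilities. The *branch* of a vertex is its path to a root.

* *Wilson's algorithm* [16]. Take the vertices in any order. From each, run the chain until it meets the forest built so far or is absorbed, and add the loop erasure of the trajectory. The result has the stated law.
* *Fomin's identity* [15], in its forest form. Let $\pi(y,b)$ be the probability of absorption at $b$ from $y$. For distinct transient states $y_i$ and distinct absorbing states $b_k$,
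$$\det\|\pi(y_i,b_k)\|=\sum_\sigma\operatorname{sgn}\sigma\cdot\mathbb P\{\text{the branch of }y_i\text{ ends at }b_{\sigma(i)}\text{ for all }i\}.$$

**Proof of Theorem 2.** Column scalings can be included in the weights of the exit links, and (6) is invariant under row scalings. We may assume that the rows belong to distinct vertices $y_1,\dots,y_r$. Let $h(v)$ be the total weight of the walks from $v$ to the exits. The numbers $A_{uv}h(v)/h(u)$ define a chain absorbed at the exits, with $\pi(y_i,b)=K_{ib}/h_i$.

Take three independent forests. By Fomin's identity, the left side of (6) divided by $\prod h_i^3$ is at most the probability of the following event: for $k=1,2,3$, the branches of $y_1,\dots,y_r$ in forest $k$ end at distinct exits of block $k$. On this event the $r$ branches of each forest are pairwise disjoint.

*Step 1: there are many intersections.* Let $T_i$ be the union of the three branches of $y_i$. It is connected and has an exit in each block. If $T_i$ and $T_j$ were disjoint, their six exits would change owner at least three times along the face, contrary to (P). So each of the $\binom r2$ pairs $\{i,j\}$ gives two intersecting branches from different forests. Hence some two of the forests, with branches $P_1,\dots,P_r$ and $Q_1,\dots,Q_r$, have at least $r(r-1)/6$ pairs $(i,j)$ with $P_i\cap Q_j\ne\emptyset$.

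*Step 2: choice of subsets.* For each such pair choose a vertex $x_{ij}\in P_i\cap Q_j$ by a fixed rule. These vertices are distinct. For all but at most $2r$ pairs there is a next chosen vertex $x_{ij'}$ along $P_i$, and a next chosen vertex $x_{i'j}$ along $Q_j$. Given $U,U'\subseteq\{1,\dots,r\}$, call such a pair *good* if

$$i\notin U,\quad i'\in U,\quad j\notin U',\quad j'\in U'.$$

For uniformly random $U,U'$ it is good with probability $1/16$. So some choice of $U,U'$ gives at least $\Sigma=(r^2-13r)/96$ good pairs.

*Step 3: the probability for fixed $U,U'$.* Generate first the branches $P_i$, $i\in U$, and $Q_j$, $j\in U'$. Call their unions $\mathcal P$ and $\mathcal Q$, and condition on them. Let $X$ be the set of vertices from which the chain reaches $\mathcal Q$ strictly before $\mathcal P$ with probability at most $1/2$. Define $X'$ with the roles exchanged. The two events are disjoint, so every vertex lies in $X\cup X'$.

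Continue Wilson's algorithm with independent trajectories, each generated up to absorption. Follow the trajectory from $y_i$, $i\notin U$, in the first forest. Wait until it visits $X$, then until it visits $\mathcal Q$, and repeat. Its *score* $\nu$ is the number of rounds completed before it visits $\mathcal P$. The strong Markov property gives $\mathbb P\{\nu\ge k\}\le2^{-k}$, so $\mathbb E\,2^{\nu/2}<4$. Define scores for the second forest symmetrically. There are at most $2r$ scores and they are independent. Their sum is therefore at least $\Sigma$ with probability at most $16^r2^{-\Sigma/2}$.

Suppose that the branches within each forest are disjoint. Then the trajectory from $y_i$, $i\notin U$, never visits $\mathcal P$, and it contains $P_i$ as a subsequence. A good pair with $x_{ij}\in X$ gives a visit to $X$ followed by a visit to $x_{ij'}\in\mathcal Q$. For different good $j$ these segments of $P_i$ are disjoint, so each adds one to the score. A good pair with $x_{ij}\in X'$ adds one to a score in the second forest. The total score is thus at least the number of good pairs.

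A union bound over the three pairs of forests and the $4^r$ choices of $U,U'$ gives $3\cdot64^r\,2^{-\Sigma/2}\le2^{8r-r^2/192}$. ∎

In the algorithm, face matrices are known only approximately. The next lemma allows for this.

**Lemma 2.** *Let $B$ be a face matrix with entries at most 1, with $n$ rows and at most $s$ columns. Let the columns be divided into three intervals. Suppose that $\tilde B$ is given with $|\tilde B_{jb}-B_{jb}|\le\eta\le1/2$, and put $\ell=\log_2(1/\eta)$. In $O(ns\ell^4)$ operations one finds a subspace of dimension $O(\ell^4)$ for each interval, with the following property. Every row of $\tilde B$, on at least one of the intervals, is within Euclidean distance $4\eta\sqrt s$ of the corresponding subspace.*

**Proof.** Put $\theta=\eta\sqrt s$. Scan the rows of $\tilde B$. Add a row to a set $Y$ if, on each of the three intervals, its distance from the span of the rows already in $Y$ exceeds $4\theta$. Maintain orthonormal bases of the three spans. It suffices to prove $|Y|=O(\ell^4)$.

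Fix an interval and a set $Y_0\subseteq Y$. For $W\subseteq Y_0$, let $v(W)$ be the volume spanned on this interval by the rows $W$ of $B$, divided by $\theta^{|W|}$; put $v(\emptyset)=1$. Let $Y_1\subseteq Y_0$ maximize $v$.

The rows $Y_0$ of $\tilde B$ span volume at least $(4\theta)^{|Y_0|}$. Each of them differs from the row of $B$ by a vector of length at most $\theta$. Expanding their exterior product gives

$$4^{|Y_0|}\le\sum_{W\subseteq Y_0}v(W)\le2^{|Y_0|}v(Y_1)\le2^{|Y_0|}\eta^{-|Y_1|}.$$

Thus $|Y_1|\ge|Y_0|/\ell$. By maximality, each row of $B$ in $Y_1$ is at distance at least $\theta$ from the span of the others. Hence $v(W)\ge1$ for every $W\subseteq Y_1$.

Apply this selection to the three intervals in turn, starting from $Y$. We obtain $r\ge|Y|/\ell^3$ rows of $B$ that span volume at least $\theta^r$ on each interval. By the Cauchy–Binet formula, each interval contains an $r\times r$ minor of these rows of modulus at least $\eta^r$. Theorem 2 gives $\eta^{3r}\le2^{8r-r^2/192}(3r)^{3r}$, so $r=O(\ell)$. ∎

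## 4. Fast multiplication by a face matrix

In this section $\hat O$ hides a factor $2^{O(\sqrt{\log s})}\log^{O(1)}(ns/\eta)$.

**Theorem 3.** *Let an $n\times s$ face matrix $K$ be given with error $\eta\le10^{-3}$. After $\hat O(ns)$ operations of preprocessing, the following can be done in $\hat O(s+|J|)$ operations for any vector $g\ge0$ and any set $J$ of rows. One constructs an implicit matrix $\hat K$ with rows $J$ such that*

$$\sum_b|\hat K_{jb}-K_{jb}|\,g_b\le O(\sqrt s\,\eta)\,(Kg)_j,\qquad j\in J. \tag{7}$$

*Multiplication of a vector by $\hat K$ or $\hat K^T$ also takes $\hat O(s+|J|)$ operations.*

In particular, $\hat Kg$ approximates $Kg$ on $J$ with error $O(\sqrt s\,\eta)$, however widely the entries of $K$ and $g$ vary.

**Proof.** Let $\tilde K$ be the given matrix. For two rows, define $\tilde\delta$ from $\tilde K$ as $\delta$ was defined in Lemma 1. Then $|\tilde\delta-\delta|<0.01$.

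Put $\lambda=2^{\lceil\sqrt{\log_2s}\rceil}$. Form a tree of column intervals by splitting each interval $I$ into $\min(\lambda,|I|)$ nearly equal children, down to single columns. Its depth is $O(\sqrt{\log s})$.

*Preprocessing.* Consider a node and any five of its children, with endpoints $p_1\le\dots\le p_{10}$. The *signature* of row $j$ consists of the nine numbers $\ln(\tilde K_{jp_k}/\tilde K_{jp_1})$, $k=2,\dots,10$. Sort each coordinate and cut it into bins, opening a new bin when a value exceeds the first value of the current bin by more than 1. Rows with the same nine bins form a *class*.

Fix a row $y$ in a class. For $j$ in this class put

$$B_{jb}=\frac{K_{jb}}{\tilde K_{yb}}\cdot\frac{\tilde K_{yp_1}}{\tilde K_{jp_1}},$$

and define $\tilde B$ by replacing $K_{jb}$ with $\tilde K_{jb}$. The matrix $B$ is a face matrix, and $|\ln\tilde B_{jb}|\le1$ at the ten endpoints. By Lemma 1, the function $\delta$ of the rows $j,y$ is monotone on at least three of the five intervals. On these intervals $|\ln\tilde B_{jb}|\le2$.

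By reading the rows, split the class into at most ten parts, according to a triple of intervals on which this last bound holds. Apply Lemma 2 to $e^{-3}B$ on each part and its triple. The entries there are bounded below by a constant, so the additive error is also a relative error. Undo the scaling.

Each class now has $O(\log^4(1/\eta))$ stored vectors, each supported on one of the five intervals. Each row $j$ has a stored *formula*. It consists of one of the five intervals and a combination of the stored vectors that approximates row $j$ of $K$ there with error $O(\sqrt s\,\eta)$. Over all nodes and quintuples the cost is $\hat O(ns)$.

*Construction of $\hat K$.* Pass the rows down the tree, starting with $J$ at the root. At a node $I$ holding a set $J_I$ of rows, all pairs (row, child) are initially *open*. A pair is *closed* by defining $\hat K$ on it, either as zero or by a formula. A row is then passed to the children that remain open for it. At a leaf we put $\hat K_{jb}=\tilde K_{jb}$.

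Put $\Lambda=\ln(s/\eta)$. Go through all sets of 84 children. Divide such a set into 12 consecutive groups of seven, so that each group has a left interval, five middle intervals and a right interval. Let $J'$ be the set of rows for which all 84 children are open. While $J'$ is nonempty, perform the following round, with $N=|J'|$.

1. For each group $k$, sort $J'$ by the last coordinate $\sigma_k(j)$ of the signature for its middle intervals. Let $r_k(j)\in\{1,\dots,N\}$ be the rank. Choose a row $y$ with
$$\sum_{k=1}^{12}\min\{r_k(y),\,N+1-r_k(y)\}\ge3N. \tag{8}$$
Such a row exists because each term has average at least $N/4$.
2. In each group, find a column $b_k$ maximizing $\tilde K_{yb}g_b$ over the union of the left and right intervals. Let $I_k$ be the one of these two intervals that does not contain $b_k$.
3. For every $j\in J'$ and every $k$, try the two tests below, with $\tilde\delta(b)=\ln(\tilde K_{jb}/\tilde K_{yb})$. At the first success, close the indicated pair and remove $j$ from $J'$.
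   * (a) If $\tilde\delta(b_k)\ge\tilde\delta(q)+\Lambda$ at both endpoints $q$ of $I_k$, close $(j,I_k)$ by zero.
   * (b) If the signatures of $j$ and $y$ for the middle intervals differ by at most $\Lambda+1$ in each coordinate, use the stored formula of $j$ for this quintuple.

*Accuracy.* Suppose that (a) succeeds. Then $\delta(b_k)$ exceeds $\delta$ at both endpoints of $I_k$. If an interior column of $I_k$ did so too, Lemma 1 would be violated. Hence, for $b\in I_k$,

$$K_{jb}g_b=e^{\delta(b)}K_{yb}g_b\le2e^{-\Lambda}e^{\delta(b_k)}K_{yb_k}g_{b_k}\le\frac{2\eta}{s}(Kg)_j.$$

The entries replaced by zero thus contribute at most $2\eta(Kg)_j$ to (7). All other entries have error $O(\sqrt s\,\eta)$.

*Progress.* Call group $k$ *favourable* for $j$ if $b_k$ is in the right interval and $r_k(j)\ge r_k(y)$, or if $b_k$ is in the left interval and $r_k(j)\le r_k(y)$. By (8) there are at least $3N$ favourable pairs. So at least $N/10$ rows have three or more favourable groups.

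For such a row, Lemma 1 shows that $\delta$ is monotone across the whole span of one favourable group $k$. If $|\sigma_k(j)-\sigma_k(y)|\le\Lambda+1/2$, monotonicity makes test (b) succeed. Otherwise $\delta$ changes by more than $\Lambda+0.4$ across the middle intervals. Since the group is favourable, $\delta$ increases towards $b_k$, and test (a) succeeds. Therefore $J'$ is empty after $O(\log(2n))$ rounds.

*Cost.* A round takes $O(|I|+|J_I|\log(2n))$ operations. It uses formulas from only $O(\Lambda^9)$ classes, since their signatures are close to those of $y$. After all sets of 84 children are processed, each row has at most 83 open children. At depth $d$ we thus have $\sum|J_I|\le83^d|J|$ and $\sum|I|\le s$. Both $83^d$ and $\lambda^{84}$ are $2^{O(\sqrt{\log s})}$.

To multiply a vector by $\hat K$, take its inner products with the stored vectors of the classes used, and evaluate the formulas. To multiply by $\hat K^T$, accumulate the coefficients of these stored vectors and then add up the vectors. The entries at the leaves are handled directly. Both products cost $\hat O(s+|J|)$. ∎

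## 5. Computing the characteristic function and its gradient

### Preparation of the network

First we reduce the degrees. Replace each vertex $v$ with $k>3$ neighbours by a directed $k$-cycle with link weights $1-\theta$. Attach the neighbours in their planar order, and multiply the weights of the old links leaving $v$ by $c_v=1-(1-\theta)^k$. A zone is represented by any vertex of its cycle, and a route ending there is also multiplied by $c_v$.

After summing over the motion inside the cycles, a route with $N$ vertex visits has its weight multiplied by a factor in $[1-\theta mN,1]$. By (5), a suitable $\theta$ of order $\varepsilon/(m\kappa_0^2)$ changes the required answers by at most a quarter of the permitted errors. The diagonal entries of the new $Z$ are at most $\kappa_0/\theta$. So we know a number $\kappa$, polynomial in $m/(\varepsilon(1-\varrho))$, with

$$(|V|+|E|)\max_vZ_{vv}\le\kappa. \tag{9}$$

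Next we make the network two-way. Put $U=(\kappa\max_e\max\{a_e,1/a_e\})^{|V|}$. Decomposing a walk into a simple path and closed walks shows that the positive entries of $Z$ lie in $[1/U,U]$. Add each missing opposite link with weight $\varepsilon U^{-10}$. If $\Delta$ is the matrix of the added links, then $Z$ increases entrywise by $\sum_{k\ge1}Z(\Delta Z)^k\le\varepsilon U^{-7}$. By (1) this again costs at most a quarter of the permitted errors, and (9) holds with $4\kappa$ in place of $\kappa$.

From now on the network is two-way, every vertex has at most three neighbours, and (9) holds. All subnetworks also satisfy (9). The symbol $\hat O$ hides $2^{O(\sqrt{\log m})}\log^{O(1)}(1/\eta)$, and $\eta'$ denotes various quantities of the form $\kappa^{O(\log m)}\eta$. We assume $\eta\le\kappa^{-c\log m}$ for a sufficiently large absolute constant $c$.

### Cuts

A *cut* of a plane network $G$ is an ordered list $C$ of streets with the following property: when any final segment of the list is deleted, the deleted streets lie in a single face of what remains.

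Miller's theorem [17] finds in linear time, in a plane triangulation with $n$ vertices, a simple cycle of length $O(\sqrt n)$ with at most $2n/3$ vertices strictly on each side. Apply it to a triangulation of $G$, and draw a closed curve just outside the cycle. List the streets crossed by the curve in the order of their last crossings. This list is a cut, because each of its final segments consists exactly of the streets met by a final arc of the curve. It has $O(\sqrt n)$ streets. For large $n$, its deletion leaves two mutually disconnected parts with at most $3n/4$ vertices each.

Let $Z'$ be the Green matrix after the deletion of a final segment. Turn each deleted link $b$ into an exit attached to $b^-$. On each connected component, the matrix with entries $Z'_{xb^-}a_b$ is then a face matrix, and between components it is zero. We apply Theorem 3 to the components separately.

The components and the cyclic orders of their exits are found for $G-C$ by one traversal. Restoring a street only splices these cyclic lists. All final segments are therefore handled in $O(n+|C|^2)$ operations.

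Now let $Z'$ be the Green matrix of $G-C$. For links $b,c$ of $C$ put

$$F_{xc}=Z'_{xc^-}a_c,\qquad M_{bc}=F_{b^+c}.$$

The series $M^*$ accounts for repeated crossings of the cut. Since $M^*_{bb}\le Z_{b^+b^+}$, inequalities (4) and (9) give

$$M^*M^*\le\kappa M^*. \tag{10}$$

**Lemma 3.** *Let $M$ be given with error $\eta$. After $\hat O(|C|^2)$ operations of preprocessing, $M^*g$ and $(M^*)^Tg$ can be found with error $\eta'$ in $\hat O(|C|)$ operations, for any $g\ge0$.*

**Proof.** Halve the list $C$ recursively, to depth $h=\lceil\log_2|C|\rceil$. For a segment $\Gamma$, define $M_\Gamma$ on the links of $\Gamma$ in the same way as $M$, using the network from which $\Gamma$ and all later streets of $C$ are deleted. It also satisfies (10).

Write $M_\Gamma$ in blocks according to the halves $\Gamma_1,\Gamma_2$. Then

$$M_{\Gamma_1}=M_{11},\qquad M_{\Gamma_2}=M_{22}+M_{21}P,\qquad P=M_{11}^*M_{12}.$$

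The entries of $P$ are the weights of walks to the exits $\Gamma_2$ in the network in which $\Gamma_1$ has been restored. So Theorem 3 applies to $P$, as it does to $M_{11}$ and $M_{21}$. The vector $z=M_\Gamma^*g$ is given by

$$u=M_{\Gamma_1}^*g_1,\qquad z_2=M_{\Gamma_2}^*(g_2+M_{21}u),\qquad z_1=u+Pz_2. \tag{11}$$

For a single street, invert a $2\times2$ matrix. There is one recursive call for each half, so (11) costs $\hat O(|\Gamma|)$.

To preprocess $\Gamma$, preprocess $\Gamma_1$, compute $P$ and $M_{\Gamma_2}$ column by column, and preprocess $\Gamma_2$. This costs $\hat O(|\Gamma|^2)$. It remains to keep the errors from compounding along the list, which one step of iterative refinement achieves.

Put $\chi=c_0\kappa$ with a large constant $c_0$, and put $\eta_d=\chi^{3d}\eta$ and $\zeta=\chi^2\eta_h$. Our assumption on $\eta$ gives $\zeta^2\le\eta$. We show, in the order of computation, that at depth $d$ the matrix $M_\Gamma$ has error $\eta_d$ and $P$ has error $\eta_{d+1}$.

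Suppose that this holds throughout $\Gamma_1$. Each product in (11) then has error at most $\chi\eta_h$ by Theorem 3. So does each $2\times2$ inverse, by (10) and the resolvent series. There are $O(\kappa)$ such operations, and all the exact maps are nonnegative. Hence the solver (11) for $\Gamma_1$ has error $\zeta$.

For $g\ge0$, let $z=M_{11}^*g$, and let $z^0$ be the solver's answer. The residual $\xi^0=g+M_{11}z^0-z^0$ satisfies $z=z^0+M_{11}^*\xi^0$. Also $|\xi^0|\le2\zeta z$, because $M_{11}z\le z$. Theorem 3 gives an approximate residual $\xi$ with $|\xi-\xi^0|\le2\chi\eta_dz$, so $|\xi|\le4\zeta z$. Apply the solver separately to the positive and negative parts of $\xi$, and add the difference to $z^0$. By (10), the result $z^1$ satisfies

$$|z^1-z|\le(2\chi\eta_d+4\zeta^2)M_{11}^*z\le\kappa(2\chi\eta_d+4\eta)z\le\chi^2\eta_dz.$$

Take for $g$ the given columns of $M_{12}$. Then $P$ has error $2\chi^2\eta_d$, and $M_{\Gamma_2}$ has error at most $\chi^3\eta_d$. This completes the induction, and the solver for $C$ has error $\zeta$.

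Finally, $M^T$ is similar, through the diagonal matrix of link weights, to the matrix $M$ of the reversed network. ∎

For a set $\Omega$ of vertex pairs, let $V_C$ be the set of ends of the streets of $C$. Let $T$ consist of $V_C$ and all vertices occurring in $\Omega$. Put

$$\Omega'=\Omega\cup(T\times V_C)\cup(V_C\times T).$$

Demands are always nonnegative and supported on pairs joined by a walk.

**Lemma 4.** *Let $Z'$ be given on $\Omega'$ with error $\eta$. In $\hat O(|\Omega'|)$ operations one can do the following.*

1. *Find $Z$ on $\Omega'$ with error $\eta'$.*
2. *Given demands $d$ on $\Omega$, approximate their flows on $C$, and demands $d'$ on $\Omega'$ whose loading in $G-C$ equals the remaining flows. Here $\|d'\|_1\le\kappa\|d\|_1$, and both approximations are within $\eta'\|d\|_1$ in the 1-norm.*

**Proof.** For $y\in T$ put $u^y_b=Z'_{b^+y}$ and $g^y=M^*u^y$. Then $g^y_b=Z_{b^+y}$ and

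$$Z_{xy}=Z'_{xy}+(Fg^y)_x.$$

Lemma 3 gives $g^y$. Theorem 3, with $J=\{x:(x,y)\in\Omega'\}$, gives the product. Summing the costs over $y$ proves the first assertion.

For the second, fix a destination $y$ and put

$$\beta_x=d_{xy}/Z_{xy},\qquad p=F^T\beta,\qquad q^y=(M^*)^Tp,$$

with $\beta_x=0$ when $d_{xy}=0$. Thus $q^y_b=\sum_x\beta_xZ_{xb^-}a_b$. The flow towards $y$ on link $b$ is $q^y_bg^y_b$. The amount of demand whose *last* link in $C$ is $b$ equals $q^y_bu^y_b$.

Compute $p$ using $\hat F^T$, where $\hat F$ is constructed for the computed $g^y$, and replace negative coordinates by zero. By (7), the result $\tilde p$ satisfies

$$\langle|\tilde p-p|,g^y\rangle\le\eta'\sum_xd_{xy}.$$

By (10), $M^*g^y\le\kappa g^y$. Hence multiplication by $(M^*)^T$ increases this weighted error at most $\kappa$ times, and $\langle q^y,g^y\rangle\le\kappa\sum_xd_{xy}$. Lemma 3 therefore gives the flows $q^y_bg^y_b$ within $\eta'\sum_xd_{xy}$ in the 1-norm. Since $u^y\le g^y$, the same holds for the last-link amounts. Applied to the reversed network, this procedure gives, for each origin, the amount of demand whose *first* link in $C$ is $b$.

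Now cut every route into legs at its links in $C$. The amount of legs that start at $x$ and belong to routes ending at $y$ is

$$\bar d_{xy}=d_{xy}+\sum_{b:\,b^+=x}q^y_bg^y_b.$$

These demands are supported on $\Omega'$, and $\|\bar d\|_1\le\kappa\|d\|_1$ by (4) and (9). Their first-link amounts are

$$\phi_{xb}=\sum_y\bar d_{xy}F_{xb}Z_{b^+y}/Z_{xy}.$$

Put

$$d'_{xy}=\bar d_{xy}Z'_{xy}/Z_{xy}+\sum_{b:\,b^-=y}\phi_{xb}.$$

The linear map $\bar d\mapsto d'$ is nonnegative and preserves total mass. So the procedure above computes $d'$ with the required accuracy.

It remains to check the loading. Splitting a walk at its last link in $C$ gives, for all $v$ and $y$,

$$\sum_x\frac{d_{xy}}{Z_{xy}}Z_{xv}=\sum_x\frac{\bar d_{xy}}{Z_{xy}}Z'_{xv}.$$

For a link $e$ outside $C$, substitute into (1) this identity with $v=e^-$, together with $Z_{e^+y}=Z'_{e^+y}+\sum_bZ'_{e^+b^-}a_bZ_{b^+y}$. The result is exactly the loading of $d'$ on $e$ in $G-C$. ∎

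### Proof of Theorem 1

Start with the whole network and $\Omega=OD$. Find a cut, form $\Omega'$, and pass to each of the two parts the pairs that lie within it. For pairs between the parts, $Z'=0$. Continue until the parts have bounded size, and treat those directly. The depth is $O(\log m)$.

A part with $n$ vertices creates $O(|T|\sqrt n)$ new pairs. Every vertex of $T$ is a zone, or an end of a street in the cut of this part or of an ancestor. Sizes decrease geometrically along the recursion. Hence a zone is responsible for $O(\sqrt m)$ pairs in all. An end of a street in the cut of an $n$-vertex part is responsible for $O(\sqrt n)$ pairs, so that cut is responsible for $O(n)$. The total number of pairs is

$$O(|OD|+S\sqrt m+m\log m),$$

and each occurs in $O(\log m)$ parts.

Going up the recursion, apply the first assertion of Lemma 4. Starting from error $\eta$, we obtain all required entries with error $\kappa^{O(\log^2m)}\eta$.

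Going down, apply the second assertion. The total computed demand grows by a factor of at most $2\kappa$ per level. A change of the demands by one unit in the 1-norm changes their loading by at most $\kappa$. The total error of the flows is therefore at most $\kappa^{O(\log^2m)}\eta D$.

Take $\eta=\varepsilon\kappa^{-c'\log^2m}$ with a sufficiently large constant $c'$. Then the smallness assumption holds at every level, both accuracy requirements are met, and the cost is (3). ∎

**Remark.** Some models stop a route at its first arrival at the destination [5]. The total weight is then $Z_{ij}/Z_{jj}$, and the loading is that of $(i,j)$ minus that of $(j,j)$. Two applications of Theorem 1 cover this case.

In a Manhattan grid one may instead admit only the routes that never move away from the destination in either coordinate. These are the walks of four acyclic orientations of the grid. Theorem 1 applies to each with $\varrho=0$, for every $\gamma>0$.

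## 6. Application to problem (2)

The spectral radius decreases as the times grow, so it suffices to bound it at $t=\bar t$. The Hessian of $\gamma\psi(t/\gamma)$ is $1/\gamma$ times the demand-weighted sum of the covariance matrices of the link counts of a route. By (5), the gradient is Lipschitz on $\{t\ge\bar t\}$ with a constant at most $2\kappa_0^2D/\gamma$.

**Corollary.** *Consider the Beckmann model with BPR costs, or the stable dynamics model, on a planar network. Suppose that the following are known: a bound $\varrho<1$ on the spectral radius at free-flow times, a Lipschitz constant $L$ of $f$ on $\{t\ge\bar t\}$, and a bound $R\ge\|t^*-\bar t\|_2$ for a solution $t^*$ of (2). Then a point $t\ge\bar t$ with $\Phi(t)-\Phi(t^*)\le\varepsilon$ can be found in*

$$\bigl(m+S\sqrt m+|OD|\bigr)\,2^{O(\sqrt{\log m})}\,N\,\log^{O(1)}\!\Bigl(\frac{2+ND(R+\gamma)/\varepsilon}{1-\varrho}\Bigr)$$

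*operations, where $N=1+\sqrt{LR^2/\varepsilon}$. The corresponding logit route flows satisfy $\|x(t)-x(t^*)\|_1\le\sqrt{2D\varepsilon/\gamma}$.*

**Proof.** Work on the box $\bar t_e\le t_e\le\bar t_e+R$. At a point $t$, Theorem 1 with accuracy $\varepsilon_1$ gives an affine minorant of the smooth part of $\Phi$ on this box. Its gap at $t'$ is at most $\frac L2\|t'-t\|_2^2+\delta$, where $\delta=O(\varepsilon_1D(R+\gamma))$. With such an oracle, $k$ steps of the composite fast gradient method have error $O(LR^2/k^2+k\delta)$ [18, 19]. The remaining work in a step is separable and costs $O(m)$, as in [1]. Take $k$ of order $N$, and $\delta$ a small multiple of $\varepsilon/N$.

By the optimality of $t^*$, the gap $\Phi(t)-\Phi(t^*)$ is at least the Bregman divergence of the smooth part. This divergence equals $\gamma\sum_px_p(t^*)\ln\bigl(x_p(t^*)/x_p(t)\bigr)$. Pinsker's inequality gives the last assertion. ∎

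In conclusion, we compare the estimates. The number of iterations has the same form as in [1], while the cost of an iteration falls from $Sm$ to $(m+S^2)m^{o(1)}$, up to logarithms. For a full origin–destination matrix this cost is optimal up to the subpolynomial factor, since the input has size $m+S^2$. The constants in Sections 3 and 4 are large, and the method as described is not proposed for networks of ordinary size. We do not know whether the term $S\sqrt m$ in (3) can be removed for sparse origin–destination matrices.
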